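\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\Av}{\mathsf E}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Sharp asymptotics for martingale optimal transport with the two-period marginals of a smooth local volatility model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider martingales on $n$ equally spaced dates whose joint law at every pair of dates is that of a given one-dimensional local volatility model. The model is assumed smooth, with bounded coefficients and derivatives in the coordinate in which its volatility is one. Let $c$ be a smooth payoff depending on finitely many fixed dates, with derivatives of at most exponential growth. We prove that the largest and smallest prices of $c$ differ from the local volatility price by $\pm(\Lambda(c)+o(1))/\sqrt{\log n}$. The coefficient $\Lambda(c)$ is an explicit norm of the part of the gamma of $c$ that two-period options cannot reproduce. It vanishes exactly when $c$ is a sum of two-period payoffs and trading gains. If three-period marginals are prescribed, the price interval has length $O(n^{-1/4})$. As an example, we compute the coefficient for the fourth moment of a sum of three prices in the Bachelier model.
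\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Martingale optimal transport (MOT) bounds the price of a derivative by optimizing over all martingales with given single-period marginals \cite{BHP}. With more than two periods, solutions are known only for special costs, such as those of \cite{NST}. Pass and Hiew \cite{PH} approach costs in which all pairs of dates interact by gluing two-period martingale couplings. This leads them to MOT with \emph{overlapping marginals}, where joint laws of pairs of dates are prescribed. They treat three periods with the two consecutive couplings given, and observe that such couplings may be inferred from option prices \cite[Remark 3.2]{PH}.

We ask how much freedom remains in the gluing when the couplings of \emph{all} pairs of dates on a fine grid are known. In financial terms, this is the model risk of an exotic derivative after calibration to every option that depends on at most two dates.

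Single-period marginals do not identify a model, even if they are known at all times. There are many martingales with the marginals of Brownian motion \cite{HK,Albin,Ole,BLPS} or of the Black--Scholes model \cite{Hobson}. Without the martingale condition, the $k$-period marginals do not identify Brownian motion for any $k$ \cite{FWY}. We show that martingales with given two-period marginals are a borderline case, and we solve the corresponding MOT problem to first order. The marginals are taken from a local volatility model, the standard model for fitting a surface of vanilla prices \cite{Dupire}.

\subsection{Problem Formulation}

We use the coordinate in which the model has unit volatility. Let $\PP$, with expectation $\EE$, be the law of
\[
dX_t=b(t,X_t)\,dt+dB_t,\qquad X_0=0,\quad 0\le t\le1,
\]
and let the asset price be $S_t=\Sigma(t,X_t)$. The following assumptions hold throughout.
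\begin{enumerate}
\item[A1] $\Sigma$ is smooth on $[0,1]\times\R$, $\Sigma_x>0$, and $\Sigma_t+b\Sigma_x+\frac12\Sigma_{xx}=0$.
\item[A2] The functions $b$ and $\beta=-\Sigma_{xx}/(2\Sigma_x)$ and all their derivatives are bounded.
\end{enumerate}
These cover the Bachelier and Black--Scholes models. They also cover $dS=S\sigma(t,\log S)\,dB$ whenever $\sigma$, $1/\sigma$ and the derivatives of $\sigma$ are bounded and $\sigma$ does not depend on $t$ for large $|\log S|$.

Let $\Pi_n^{(k)}$ be the set of laws of $(X_{j/n})_{0\le j\le n}$ under which $(S_{j/n})$ is a martingale and any $k$ coordinates have the same joint law as under $\PP$. Under such a law, $X_t$ means $X_{\lfloor nt\rfloor/n}$. A \emph{cost} is a function $c(X_{T_1},\dots,X_{T_m})$, where $0<T_1<\dots<T_m\le1$ are fixed, $c$ is smooth, and $c$ and each of its derivatives grow at most exponentially. We study
\[
P_l^n(c)=\inf_{\pi\in\Pi_n^{(2)}}\int c\,d\pi,\qquad P_u^n(c)=\sup_{\pi\in\Pi_n^{(2)}}\int c\,d\pi .
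\]

\subsection{Our Contributions}

The main result, Theorem \ref{thm:main}, states that under A1--A2 every cost satisfies
\[
P_{u}^n(c)=\EE c+\frac{\Lambda(c)+o(1)}{\sqrt{\log n}},\qquad
\Lambda(c)=\int_0^1\EE\Big[\EE\big[(\Gamma_t^\perp)^2\mid X_t\big]^{1/2}\Big]dt,
\]
and that $P_l^n(c)$ has the same expansion with the opposite sign. Here $\Gamma_t^\perp$ is the component of the gamma of $c$ orthogonal to all functions of two prices $(X_s,X_t)$. In effect, two-period options leave a relative uncertainty of $1/\sqrt{\log n}$ in the volatility, with constant one for every model in our class. Proposition \ref{prop:zero} shows that $\Lambda(c)=0$ only for the pairwise costs considered in \cite{PH}, up to trading gains. Three-period marginals give a polynomial rate instead (Proposition \ref{prop:three}). We know of no published asymptotics for these bounds. We do not quantify the $o(1)$ term.

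Here is the heuristic behind the constant. Suppose that the squared volatility, averaged over time scale $h$, has variance $A(h)$. This gives increments of length $h$ too much kurtosis. To cancel it, the volatility must react to those increments, which adds variance at finer scales. The cheapest reaction gives $dA/d\log(1/h)=A^2/4$. This equation stays finite down to $h=1/n$ only if $A(1)<4/\log n$.

The upper bound turns this into an inequality between scales. The main difficulty is the lower bound, where all the two-period marginals must be matched exactly, including their tails. For this we prove a correction result (Proposition \ref{prop:correct}), which turns an approximately calibrated model into an exactly calibrated one.

Several tools are borrowed. We use Markovian projection \cite{Gyongy}, conditioning on the noise that drives the volatility \cite{RT}, and an iteration with smoothing in the manner of Nash and Moser. Mixing models to repair single-period marginals appears in \cite{Hobson}. Expansions of robust prices in terms of gamma also occur in \cite{HMS}, where the amount of uncertainty is a parameter chosen by the agent.

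\subsection{Structure of the Paper}

Section 2 introduces $\Lambda(c)$ and some one-step identities. Section 3 states the main theorem and proves the upper bound. Section 4 proves the correction result, and Section 5 uses it to build asymptotically optimal martingales. Section 6 contains two applications.

\section{Preliminary definitions and results}

We write $L=\log n$ and take $n$ large. Constants $C$ never depend on $n$ or on $\pi$. Put
\[
\hat b(t,x)=\int_0^xb(t,x')dx',\qquad H_t(x)=-\int_0^t\big(\hat b_t+\tfrac12b_x+\tfrac12b^2\big)(r,x_r)\,dr .
\]
By the formulas of Girsanov and It\^o, $\PP$ has density $e^{\hat b(t,x_t)+H_t(x)}$ with respect to Wiener measure on $[0,t]$. All space derivatives of the integrand of $H$ are bounded. In particular, $H_t$ is Lipschitz for the uniform norm.

\subsection{The residual gamma}

Let $\cD=\partial_x^2+2\beta\partial_x$, which equals $\Sigma_x^2\partial_S^2$. For $T_i\le t<T_{i+1}$, with $T_0=0$, write $\EE[c\mid X_r,\ r\le t]=U(t,X_{T_1},\dots,X_{T_i},X_t)$. By the smoothness of stochastic flows, $U$ is smooth, with derivatives of at most exponential growth.

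\begin{definition}
The gamma of $c$ is $\Gamma_t=\cD U$, where $\cD$ acts on the last variable; $\Gamma_t=0$ for $t\ge T_m$. Let $\cA_t$ be the closed span in $L^2(\PP)$ of the functions $f(X_s,X_t)$, $s\le t$. Let $\Gamma_t^\perp$ be the projection of $\Gamma_t$ onto $\cA_t^\perp$. We set
\[
\Lambda_t=\EE\Big[\EE\big[(\Gamma_t^\perp)^2\mid X_t\big]^{1/2}\Big],\qquad \Lambda(c)=\int_0^1\Lambda_t\,dt .
\]
\end{definition}

Throughout, $\xi$ is an independent symmetric random sign.

\begin{lemma}\label{lem:dual}
Let $0<t\le1$.
\begin{enumerate}
\item[(a)] $\Lambda_t$ is the infimum of $\|g(X_t)\|_2\,\|(\Gamma_t-G_t)/g(X_t)\|_2$ over bounded Lipschitz $g$ with $\inf g>0$ and finite sums $G_t=\sum_if_i(X_{s_i},X_t)$ with $f_i\in C_c^\infty$, $s_i<t$.
\item[(b)] $\Lambda_t$ is the supremum of $\EE[\Gamma_tu]$ over bounded $u=u(X|_{[0,t]},\xi)$ such that
\begin{equation}\label{eq:null}
\EE[u\mid X_s,X_t]=0\quad(s\le t),\qquad \EE[u^2\mid X_t]=1 .
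\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\nu(F)=\EE[F^2\mid X_t]^{1/2}$. The space $\cA_t$ is stable under multiplication by bounded functions of $X_t$, so $\nu(\Gamma_t-G_t)\ge\nu(\Gamma_t^\perp)$. By Cauchy--Schwarz, $\Lambda_t$ is at most the infimum in (a) and at least the supremum in (b). Equality in (a) follows by letting $G_t$ approximate $\Gamma_t-\Gamma_t^\perp$ and $g^2$ approximate $\nu(\Gamma_t^\perp)+\ep$.

For (b), we first approximate $\Gamma_t^\perp$ by bounded elements of $\cA_t^\perp$. Given $X_t$, the process $X$ is a diffusion bridge. Let $\tilde B$ be its driving Brownian motion in the filtration $\mathcal G_s=\sigma(X_t;X_r,\ r\le s)$, and write $\Gamma_t^\perp=\int_0^tJ_s\,d\tilde B_s$. By It\^o's formula, $\int_s^{s'}\partial_1f(X_r,X_t)\,d\tilde B_r\in\cA_t$ for $f\in C_c^\infty$ and $s<s'<t$. The functions $\partial_1f$ are dense in $L^2$ of the law of $(X_r,X_t)$. Hence $\EE[J_r\mid X_r,X_t]=0$ for almost every $r$.

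For a bounded $\mathcal G_s$-measurable $h$, the Markov property makes $\bar h_r=\EE[h\mid X_r,X_t]$ a reverse martingale in $r\ge s$. Approximate $J$ by simple processes and subtract these conditional expectations. This shows that $J$ is a limit of sums of processes $(h-\bar h_r)1_{(s,s']}(r)$. Freezing $\bar h_r$ on a fine partition, we see that $\Gamma_t^\perp$ is a limit of sums of terms
\[
h\,(\tilde B_{s'}-\tilde B_s),\qquad h\text{ bounded and $\mathcal G_s$-measurable},\quad \EE[h\mid X_s,X_t]=0 .
\]
Truncate the increment symmetrically. The resulting term is orthogonal to $f(X_r,X_t)$ for $r\le s$ because the increment is centred, and for $r\ge s$ by the Markov property.

So there is a bounded $F\in\cA_t^\perp$ with $\|F-\Gamma_t^\perp\|_2\le\ep$. Then $u=(F+\ep\xi)/(\nu(F)^2+\ep^2)^{1/2}$ satisfies \eqref{eq:null}, and $\EE[\Gamma_tu]\ge\EE\nu(F)-2\ep\ge\Lambda_t-3\ep$.
\end{proof}

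By (a), $\Lambda_t$ is bounded, and it is upper semicontinuous away from $0$ and the dates $T_i$.

\begin{proposition}\label{prop:zero}
A cost satisfies $\Lambda(c)=0$ if and only if it is a sum of costs of the forms $c_{ij}(X_{T_i},X_{T_j})$ and $h_i(X_{T_1},\dots,X_{T_i})(S_{T_{i+1}}-S_{T_i})$.
\end{proposition}

\begin{proof}
$\Lambda$ is a seminorm. It vanishes on costs of the first form, for which $\Gamma_t\in\cA_t$, and on those of the second, for which $\Gamma_t=0$.

Conversely, let $\Lambda(c)=0$ and $m\ge3$. Then $\Gamma_t\in\cA_t$ for almost every $t\in(T_{m-1},T_m)$. For $i<j<m$, let $\partial_i,\partial_j$ be the derivatives on path space along tent functions at $T_i,T_j$ with small disjoint supports. The operator $\partial_i\partial_j$ annihilates every $f(x_s,x_t)$. Let $\varphi$ be a test function of $(x_{T_1},\dots,x_{T_{m-1}},x_t)$. By Gaussian integration by parts, the Wiener expectation of $\varphi\,\partial_i\partial_jF$ is continuous in $F\in L^2(\PP)$. Hence $\partial_i\partial_j\Gamma_t=0$.

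Letting $t\uparrow T_m$ gives $\cD c=\sum_{i<m}f_i(x_i,x_m)$. The kernel of $\cD$ is spanned by $1$ and $\Sigma$. So, after subtracting costs of the two stated forms, $c$ no longer depends on $x_m$. We conclude by induction on $m$.
\end{proof}

\subsection{One-step identities}

In this subsection and in Section 3, $X_k$ stands for $X_{k/n}$, and $E$ is the expectation under $\pi\in\Pi^{(2)}_n$. Let $E_k$ be the conditional expectation given $X_0,\dots,X_k$, and put
\[
e_k=\sqrt n\,(X_k-E_{k-1}X_k),\qquad V_k=e_k^2-1 .
\]
For random variables, $O(\cdot)$ refers to every $L^p$ norm with $p<\infty$.

\begin{lemma}\label{lem:step}
We have $e_k=\sqrt n(X_k-X_{k-1})+O(n^{-1/2})=O(1)$, and
\begin{equation}\label{eq:lind}
Ec-\EE c=\frac1{2n}\sum_{k=1}^nE[\Gamma_{(k-1)/n}V_k]+O(n^{-1/2}).
\end{equation}
Let $j<k$. If the first three $x$-derivatives of $\phi(X_j,x)$ are $O(K)$ uniformly on the segment $[X_{k-1},X_k]$, under both $\pi$ and $\PP$, then
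\begin{equation}\label{eq:orth}
\big|E[\cD\phi(X_j,X_{k-1})V_k]\big|\le CKn^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Increments have the same laws as under $\PP$, and each derivative of $\Sigma$ is bounded by a multiple of $\Sigma_x$. Taylor's formula and the martingale property of $S$ give
\[
nE_{k-1}[X_k-X_{k-1}]=b+\beta E_{k-1}\big[n(X_k-X_{k-1})^2-1\big]+O(n^{-1/2}).
\]
This proves the first claim. It also gives, with derivatives evaluated at $X_{k-1}$,
\[
nE_{k-1}[\phi(X_j,X_k)-\phi(X_j,X_{k-1})]=b\phi_x+\tfrac12\phi_{xx}+\tfrac12\cD\phi\,E_{k-1}V_k+O(Kn^{-1/2}).
\]
The left side and $b\phi_x+\frac12\phi_{xx}$ have the same expectations under $\pi$ and $\PP$, and $E_{k-1}V_k=O(n^{-1/2})$ under $\PP$. This proves \eqref{eq:orth}. For \eqref{eq:lind}, apply the same expansion to $U$, use $U_t+bU_x+\frac12U_{xx}=0$, and sum over $k$. Rounding the dates $T_i$ costs $O(n^{-1/2})$.
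\end{proof}

\section{First-order asymptotics of the price bounds}

\begin{theorem}\label{thm:main}
Assume A1--A2. For every cost $c$, as $n\to\infty$,
\[
P_u^n(c)=\EE c+\frac{\Lambda(c)+o(1)}{\sqrt{\log n}},\qquad P_l^n(c)=\EE c-\frac{\Lambda(c)+o(1)}{\sqrt{\log n}} .
\]
Moreover,
\[
\sup_{\pi\in\Pi_n^{(2)}}E\Big(\sum_{k=1}^n(X_{k/n}-X_{(k-1)/n})^2-1\Big)^2=\frac{4+o(1)}{\log n}.
\]
\end{theorem}

Since $\Lambda(-c)=\Lambda(c)$, it suffices to treat the two suprema. We bound them from above in this section and from below in Section 5.

\subsection{An inequality between scales}

For random sequences put $\la a,a'\ra=\frac1n\sum_kE[a_ka_k']$, with norm $\|\cdot\|$. Sequences are extended by zero outside $\{1,\dots,n\}$. For a power of two $m$, let $\Av_m$ average a sequence over dyadic blocks of length $m$. These operators are nested orthogonal projections.

Fix an interval $J\subset[0,1]$ and a bounded Lipschitz $g$ with $\inf g>0$. Set
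\[
g_k=g(X_{k-1})1_J(k/n),\quad w=gV,\quad A(m)=\|\Av_mw\|^2,\quad \bar g=\int_J\EE g(X_t)^2dt .
\]

\begin{proposition}\label{prop:var}
There are powers of two $M_n\le nL^{-20}$ such that $A(M_n)\le(4\bar g+o(1))/L$, uniformly in $\pi\in\Pi_n^{(2)}$.
\end{proposition}

The proposition rests on the following lemma.

\begin{lemma}\label{lem:scales}
Let $m<M\le nL^{-20}$ be powers of two with $M/m=2^{\lfloor\sqrt L\rfloor}$. Put $\omega=\log(M/m)$ and $D=A(m)-A(M)$. Then
\[
A(M)-D\le\Big(\frac D\omega\big(4\bar g+C\sqrt{A(m)}+o(1)\big)\Big)^{1/2}+O(L^{-10}).
\]
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $O(L^{-10})$. Let $h$ range over the integers in $[mL^{20},ML^{-20}]$. With $i,j$ running over $[k-h,k-1]$, put
\[
\Delta_k^h=\sum_ie_i,\qquad Q_k^h=\frac1h\sum_iV_i,\qquad N_k^h=\frac2h\sum_{i<j}e_ie_j .
\]
Then $(\Delta^h)^2/h=1+Q^h+N^h$, and all these terms are $O(1)$ by Burkholder's inequality. Moving the argument of $g$ by $O(h)$ steps, or discarding $O(h)$ indices near the ends of $J$, causes errors $O(\sqrt{h/n})\approx0$. We do both freely. Let $w'=(\Av_m-\Av_M)w$, so that $\|w'\|^2=D$.

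\emph{The constraint.} Apply \eqref{eq:orth} with $j=k-h-1$ and
\[
\phi(x',x)=g(x')^2\Big(\frac{n(x-x')^4}{12h}-\frac{(x-x')^2}2\Big).
\]
Here $K=\sqrt{n/h}$ and $\phi_x=O(\sqrt{h/n})$. We obtain
\begin{equation}\label{eq:con}
\la w,gQ^h\ra+\la w,gN^h\ra\approx0 .
\end{equation}

\emph{The first term.} We have $gQ^h\approx K_hw$, where $K_h$ is the moving average over the previous $h$ indices. This contraction satisfies $\|(K_h-I)\Av_M\|\le C\sqrt{h/M}$ and $\|K_h(I-\Av_m)\|\le C\sqrt{m/h}$, and so does its adjoint. Hence
\begin{equation}\label{eq:Q}
\la w,gQ^h\ra\approx A(M)+\la w',K_hw'\ra\ge A(M)-D,\qquad \|gQ^h\|\le\sqrt{A(m)}+o(1).
\end{equation}

\emph{The second term.} Since $E_{k-h-1}N_k^h=0$, the variables $g(X_{k-h-1})N_k^h$ are orthogonal at lags $h$ and larger. So $\|\Av_M(gN^h)\|\approx0$. Also $N_k^h-N_{k'}^h=O(\sqrt{m/h})$ for $|k-k'|\le m$, so $\|(I-\Av_m)(gN^h)\|\approx0$. Thus
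\begin{equation}\label{eq:N}
\la w,gN^h\ra\approx\la w',gN^h\ra .
\end{equation}

\emph{Covariances.} The two-period marginals give $\|g((\Delta^h)^2/h-1)\|^2=2\bar g+o(1)$. By \eqref{eq:Q}, $\|gN^h\|^2\le2\bar g+C\sqrt{A(m)}+o(1)$. For $h\le h'$, the difference $h'N_k^{h'}-hN_k^h-2(\Delta_k^{h'}-\Delta_k^h)\Delta_k^h$ is known at time $k-h-1$. Moreover, the martingale property of $(e_i)$ gives
\[
E_{k-h-1}[\Delta_k^hN_k^h]=2E_{k-h-1}\Big[\Delta_k^hQ_k^h-\frac1h\sum_ie_i^3\Big].
\]
By H\"older's inequality and \eqref{eq:Q}, it follows that
\[
\la gN^h,gN^{h'}\ra\le2\bar g\,\frac h{h'}+\sqrt{\frac h{h'}}\big(C\sqrt{A(m)}+o(1)\big)+O(L^{-10}).
\]
Now $\sum_h1/h=(1+o(1))\omega$ and $\sum_{h'}\frac{\min(h,h')}{h'\max(h,h')}\le2$. Therefore
\[
\Big\|\sum_h\frac{gN^h}h\Big\|^2\le\omega\big(4\bar g+C\sqrt{A(m)}+o(1)\big).
\]
Sum \eqref{eq:con} with weights $1/h$, insert \eqref{eq:Q} and \eqref{eq:N}, and apply Cauchy--Schwarz.
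\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
Let $m_i=2^{i\lfloor\sqrt L\rfloor}$ and $A_i=A(m_i)$, and let $M_n$ be the largest $m_i$ below $nL^{-20}$. There are $(1+o(1))L/\omega$ steps. The $A_i$ are bounded and nonincreasing, and we may assume that they all exceed $L^{-2}$.

Call $i$ good if $A_{i-1}\le(1+L^{-1/4})A_i$. All but $O(L^{1/4}\log L)=o(L/\omega)$ indices are good. For good $i$, Lemma \ref{lem:scales} gives
\[
\frac1{A_i}-\frac1{A_{i-1}}\ge\frac{\omega}{4\bar g+C\sqrt{A_{i-1}}+o(1)} .
\]
After the first good index, $A_i\le C/\omega=o(1)$. Summing over the remaining good indices proves the claim.
\end{proof}

\subsection{Proof of the upper bounds}

Taking $g=1$ and $J=[0,1]$ gives the upper bound in the last assertion of Theorem \ref{thm:main}.

Let $G_t$ be as in Lemma \ref{lem:dual}(a), with all $s_i<\inf J$. Solving $\cD\phi=f_i$ and using \eqref{eq:orth} gives $\la1_JG,V\ra=O(n^{-1/2})$. The sequence $a=1_J(\Gamma-G)/g$ satisfies $\|(I-\Av_{M_n})a\|\le C\sqrt{M_n/n}$. Hence
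\begin{equation}\label{eq:loc}
\tfrac12\big|\la1_J\Gamma,V\ra\big|\le\tfrac12\|a\|\sqrt{A(M_n)}+O(L^{-10})\le\frac{\|a\|\sqrt{\bar g}+o(1)}{\sqrt L}.
\end{equation}
With $g=1$ and $G=0$, this and \eqref{eq:lind} show that $Ec\to\EE c$ for every cost, uniformly in $\pi$. So finite-dimensional laws converge uniformly. Since all moments are bounded, $\|a\|^2\to\int_J\EE[(\Gamma_t-G_t)^2/g(X_t)^2]\,dt$ uniformly as well.

By upper semicontinuity, there is a continuous $\bar\Lambda_t\ge\Lambda_t$ with integral at most $\Lambda(c)+\ep$. Remove intervals of total length $\ep$ around $0$ and the $T_i$, and use $g=1$, $G=0$ on them. By Lemma \ref{lem:dual}(a) and compactness, the rest of $[0,1]$ splits into finitely many intervals $J$, each having $g$ and $G$ with $\lim\|a\|\sqrt{\bar g}\le\int_J(\bar\Lambda_t+\ep)\,dt$. Summing \eqref{eq:loc} gives
\[
\limsup\sqrt L\,(P_u^n(c)-\EE c)\le\Lambda(c)+C\ep .
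\]

\section{From approximate to exact two-period marginals}

\subsection{Models and their fluxes}

We return to continuous time. A \emph{model} is a process, on any filtered probability space, satisfying
\[
dX_t=(b+v_t\beta)\,dt+\sqrt{1+v_t}\,dB_t,\qquad X_0=0,
\]
with $v$ progressive and $|v|\le\frac12$. Mixtures of models are models. In every model $S$ is a martingale, and It\^o's formula gives
\begin{equation}\label{eq:price}
Ec-\EE c=\frac12\int_0^1E[\Gamma_tv_t]\,dt .
\end{equation}
Our models will have $v_t=0$ outside $\mathcal I=\{t:\ t-\lfloor nt\rfloor/n\ge1/(nL)\}$.

Fix $t\in\mathcal I$; all estimates below are uniform in $t$. For $0<s<t$, put
\[
\ell=\log\frac s{t-s},\qquad d=\frac{s(t-s)}t,\qquad \zeta_\ell(x)=(y,z_\ell)=\Big(\frac{x_t}{\sqrt t},\ \frac{x_s-\frac stx_t}{\sqrt d}\Big).
\]
Then $\partial_\ell=d\,\partial_s$, and grid points $s\in(0,t)$ have $|\ell|\le L':=\log(nL)$. We only consider $|\ell|\le L'$. We have $z_\ell=\int_0^tk_\ell\,dx$ with $k_\ell(r)=(1_{r<s}-s/t)/\sqrt d$. For bounded $p$, direct computation gives
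\begin{equation}\label{eq:k}
\Big|\partial_\ell^j\!\int pk_\ell\Big|\le C\sqrt t\,e^{-|\ell|/2}\|p\|_\infty,\qquad \Big|\partial_\ell^j\!\int pk_\ell^2\Big|\le C\|p\|_\infty\qquad(j=0,1).
\end{equation}
From now on we write
\[
\|x\|=\max\Big(\sup_{r\le t}|x_r|,\ \sup_\ell|\zeta_\ell(x)|\Big),
\]
and $\|\cdot\|_{2,\infty}$ is the sum of the $L^2$ and $L^\infty$ norms on $[-L',L']$.

For a standard Brownian motion $W$, the vector $\zeta_\ell(W)$ has the standard Gaussian law $\gamma$ on $\R^2$. The process $z_\ell(W)$ is independent of $y(W)$ and is a stationary Ornstein--Uhlenbeck process, $dz=-\frac12z\,d\ell+d\mathsf w_\ell$. In particular,
\begin{equation}\label{eq:tail}
P(\|W\|>x)\le CLe^{-x^2/C}.
\end{equation}

The \emph{flux} of a model is the family
\[
\Phi_t(\ell,f)=E\big[v_te^{-\hat b(t,X_t)}f(\zeta_\ell(X))\big],
\]
where $f$ ranges over the characters $e^{\mathrm i(\mu y+\nu z)}$ of $\R^2$. We abbreviate $f(\zeta_\ell(X))$ to $f(X)$. The flux is linear under mixing.

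\begin{lemma}\label{lem:flux}
If a model has zero flux, then its restriction to the grid belongs to $\Pi_n^{(2)}$.
\end{lemma}

\begin{proof}
The hypothesis gives $E[v_r\mid X_s,X_r]=0$ for all grid points $s<r$. Let $s<s'$, $\varphi\in C_c^\infty$, and $U(r,x)=\EE[\varphi(X_{s'})\mid X_r=x]$. Then
\[
E[\varphi(X_{s'})\mid X_s]-U(s,X_s)=\frac12\int_s^{s'}E[v_r\,\cD U(r,X_r)\mid X_s]\,dr=0 .
\]
So the transition laws between grid points, including those from $s=0$, are those of $\PP$.
\end{proof}

We build models as follows. Let $\al\in(0,\frac12)$. Let $\cF$ be a $\sigma$-field independent of a standard Brownian motion $W$, and let $Y$ be an $\cF$-measurable Brownian motion with variance $1-\al$ per unit time. For an adapted, $\cF$-measurable $v$ with $|v|\le L^{-1/4}\al$, put
\[
X^v=Y+\int\sqrt{\al+v}\,dW,\qquad \vartheta_r=\frac{v_r(\beta-b)(r,X_r^v)}{\sqrt{\al+v_r}} .
\]
Let $Z$ be the stochastic exponential of $\int b\,dX^v+\int\vartheta\,dW$. Under the measure with density $Z$, the process $X^v$ is a model, which we call a \emph{model of level $\al$}. Below, $E$ is the expectation before this change of measure. By It\^o's formula, the flux is
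\begin{equation}\label{eq:fluxG}
E\big[v_te^{H_t(Y)}G^vf(X^v)\big],
\end{equation}
where
\[
\log G^v=H_t(X^v)-H_t(Y)+\int_0^t\vartheta\,dW-\int_0^t\Big(\frac v2(b_x+b^2)+vb(\beta-b)+\frac{\vartheta^2}2\Big)dr .
\]

Let $D$ be the Malliavin derivative with respect to $W$; see \cite{Nualart} for the standard facts used below. With a large constant $q$, to be fixed in Proposition \ref{prop:rep}, put
\[
[G]=\max_{0\le j\le20}\ \operatorname*{ess\,sup}_{r_1,\dots,r_j}E\big[|D^j_{r_1\dots r_j}G|^{2q}\mid\cF\big]^{1/2q}.
\]
Given $\cF$, the process $X^v$ is Gaussian, with $D_rX_s^v=\sqrt{\al+v_r}\,1_{r<s}$. The chain rule, A2 and Burkholder's inequality therefore give
\begin{equation}\label{eq:G}
[G^v-1]\le C\sqrt\al,\qquad [G^v-G^0]\le C\|v\|_\infty/\sqrt\al .
\end{equation}
No regularity of $v$ is needed here, because $v$ does not depend on $W$.

Let $\nabla_r=t^{-1/2}\partial_y+k_\ell(r)\partial_z$ and $\cV=\frac12\int_0^tv_r\nabla_r^2\,dr$. Gaussian integration by parts gives, for $0\le\theta\le1$,
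\begin{equation}\label{eq:interp}
\frac{d}{d\theta}E[Gf(X^{\theta v})\mid\cF]=E\Big[\Big(G\,\cV f+\int_0^t\frac{v_rD_rG}{2\sqrt{\al+\theta v_r}}\nabla_rf\,dr\Big)(X^{\theta v})\Bigm|\cF\Big].
\end{equation}

\subsection{Bounded representatives}

The next definition describes the errors that we shall meet, and the fluxes that a model cancels to first order.

\begin{definition}
A \emph{term of level $\al$} is a family
\[
E\big[e^{H_t(Y)}G_\ell\,(\partial_y^j\partial_z^kf)(X^p)\big],\qquad j+k\le4,
\]
where $p$ is $\cF$-measurable, $|p|\le L^{-1/4}\al$, and $G_\ell$ is Lipschitz in $\ell$ for $[\cdot]$. If $k=0$, we require that $G_\ell=G$ does not depend on $\ell$. The \emph{size} of the term is the random variable
\[
\cN=\begin{cases}\al^{-j/2}\big(1+\sqrt L\,\|p\|_\infty/\al\big)[G],&k=0,\\[2pt]
\al^{-(j+k)/2}\big\|[G_\ell]+[\partial_\ell G_\ell]\big\|_{2,\infty},&k\ge1.\end{cases}
\]
A family is of \emph{type $(\al,R,\ep)$} if it equals $E[e^{H_t(Y)}F_tf(X^0)]$ at level $\al$, where $F_t$ is a function of $Y|_{[0,t]}$ and $|F_t|\le\ep e^{-\|Y\|^2/R^2}$.
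\end{definition}

\begin{proposition}\label{prop:rep}
If $q$ is large enough, the following holds for large $n$. Let $R\ge\log L$ and $\al R^2\le1$. A term of level $\al$ with $E[\cN\mid Y]\le\ep e^{-\|Y\|^2/R^2}$ is a sum over $i\ge1$ of families of type
\[
\big(4^{-i}\al,\ 2R,\ C\,64^{-i}L^{0.001}\ep\big).
\]
\end{proposition}

The proof uses the following way of replacing a stochastic integral by a variable that obeys a pathwise bound.

\begin{lemma}\label{lem:stop}
Let $\zeta_\ell=\zeta_\ell(W)$, and suppose that $|a_\ell(\zeta)|\le\epsilon(\ell)e^{|\zeta|^2/q}$. There is a function $\rho(W)$ with $|\rho|\le C\|\epsilon\|_{2,\infty}e^{4\|W\|^2/q}$ that has the same conditional expectation given each $\zeta_\ell$ as $\int_{-L'}^{L'}a_\ell(\zeta_\ell)\,d\mathsf w_\ell$.
\end{lemma}

\begin{proof}
Condition on $y$. Call two variables equivalent if they have the same conditional expectation given each $z_\ell$. Let $(P_u)$ be the semigroup of $z$. For adapted $J$, It\^o's formula gives
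\begin{equation}\label{eq:proj}
E\Big[f(z_\ell)\int J\,d\mathsf w\Big]=\int_{-L'}^\ell E\big[J_{\ell'}\,\partial_zP_{\ell-\ell'}f(z_{\ell'})\big]d\ell' .
\end{equation}
So $\int J\,d\mathsf w$ is equivalent to $\int E[J_\ell\mid z_\ell]\,d\mathsf w_\ell$.

Suppose first that $|a_\ell(z)|\le\epsilon(\ell)1_{\{k\le|z|<k+1\}}$, and let $M=\int a\,d\mathsf w$. Given $z_\ell=z$, the process $\mathsf w$ is a Brownian motion plus a drift. At time $\ell-u$ this drift is Gaussian, with mean $e^{-u/2}z$ and variance $e^{-2u}/(1-e^{-u})$. Hence, for $|z|\le k+1$,
\[
E\Big[\sup_{\ell'\le\ell}|M_{\ell'}|\Bigm|z_\ell=z\Big]\le K:=C(k+1)\|\epsilon\|_{2,\infty}.
\]
Stop $M$ at the first time $\tau$ at which $|M|=2K$. The stopped variable is bounded by $2K$. The remainder is equivalent to the integral of $a_\ell(z_\ell)P(\tau\le\ell\mid z_\ell)$, and this integrand is at most $|a_\ell|/2$ in absolute value. Iterating, we obtain a variable equivalent to $M_{L'}$ and bounded by $4K$. It vanishes when $\sup_\ell|z_\ell|<k$.

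In general, split $a$ over the shells $k\le|z|<k+1$ and add the resulting variables. Only shells with $k\le\|W\|$ contribute, which gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rep}]
In the first two steps we condition on $\cF$. Put $\tilde p=p/\al$ and $\eta_\ell=\zeta_\ell(\int\sqrt{1+\tilde p}\,dW)$. Replacing $f$ by $f(\zeta_\ell(Y)+\sqrt\al\,\cdot)$, we have to represent
\[
m_\ell(f)=\al^{-(j+k)/2}E\big[G_\ell\,\partial_y^j\partial_z^kf(\eta_\ell)\big].
\]

\emph{Step 1: a stochastic integral.} Write $\eta_\ell=(W(h),W(h_\ell))$, with $h=\sqrt{(1+\tilde p)/t}$ and $h_\ell=\sqrt{1+\tilde p}\,k_\ell$. By \eqref{eq:k}, its covariance matrix $\mathsf C$ satisfies $|\mathsf C-I|+|\partial_\ell\mathsf C|\le C\|\tilde p\|_\infty$.

The measure $f\mapsto E[Gf(\eta_\ell)]$ has $\gamma$-density $\mathsf r\bar G$, where $\mathsf r$ is the $\gamma$-density of $\eta_\ell$ and $\bar G=E[G\mid\eta_\ell=\cdot\,]$. We have
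\[
\nabla\bar G=\mathsf C^{-1}E\big[(\la DG,h\ra,\la DG,h_\ell\ra)\mid\eta_\ell=\cdot\,\big].
\]
Since $\tilde p$ is small, H\"older's inequality bounds $\mathsf r\bar G$ in the Sobolev space $W^{16,q}(\gamma)$ by $C[G]$. Each derivative on $f$ costs one Sobolev derivative. Let $g_\ell$ be the resulting $\gamma$-density of $m_\ell$.

Gaussian integration by parts, as in \eqref{eq:interp}, gives for almost every $\ell$
\[
\partial_\ell E[Gf(\eta_\ell)]=E\big[\partial_\ell\la DG,h_\ell\ra\,\partial_zf(\eta_\ell)\big]+\tfrac12E\big[G\operatorname{tr}(\partial_\ell\mathsf C\,\nabla^2f)(\eta_\ell)\big].
\]
The differentiation is legitimate because $\ell\mapsto h_\ell$ is Lipschitz in $L^1$ and the kernels of $DG$ and $D^2G$ are bounded in $L^{2q}$. The $yy$ entry of $\mathsf C$ is constant, and $\partial_\ell G_\ell=0$ if $k=0$. So every summand of $\partial_\ell m_\ell(f)$ contains $\partial_z$. We may therefore write $\partial_\ell m_\ell(f)=\int\mathsf j_\ell\,\partial_zf\,d\gamma$.

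Put $g=g_{-L'}$ and $a_\ell=\mathsf j_\ell+\frac12\partial_zg_\ell$. We claim that
\begin{equation}\label{eq:data}
\|g\|_{W^{7,q}(\gamma)}+\big\|\,\|a_\ell\|_{W^{7,q}(\gamma)}\big\|_{2,\infty}\le C\cN .
\end{equation}
For $k\ge1$ this follows from the bounds above. For $k=0$, each summand of $a_\ell$ has an additional small factor. It is either $O(\|\tilde p\|_\infty)$, coming from $\mathsf C-I$, $\partial_\ell\mathsf C$ or $\partial_z\mathsf r$, or $O(e^{-|\ell|/2})$, coming from $\la DG,h_\ell\ra$ or its derivative as in \eqref{eq:k}. This proves \eqref{eq:data}.

By construction, $\partial_\ell m_\ell(f)=\frac12m_\ell(\partial_z^2f-z\partial_zf)+\int a_\ell\,\partial_zf\,d\gamma$. Duhamel's formula and \eqref{eq:proj} now give
\[
m_\ell(f)=E[If(W)],\qquad I=I(g,a):=g(\zeta_{-L'})+\int a_\ell(\zeta_\ell)\,d\mathsf w_\ell .
\]

\emph{Step 2: splitting into levels.} Let $\mathsf T_u=e^{-u\mathsf N}$ be the Mehler semigroup, on Wiener space or on $\R^2$. It satisfies $\mathsf T_uI(g,a)=I(\mathsf T_ug,e^{-u}\mathsf T_ua)$. Define $u_i$ by $1-e^{-2u_i}=4^{-i}$. Taylor's formula gives $I=\sum_{i\ge1}\mathsf T_{u_i}I_i$, where
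\[
I_1=\big(1+u_1\mathsf N+\tfrac12u_1^2\mathsf N^2\big)I,\qquad I_i=\int_{u_i}^{u_{i-1}}\frac{u^2}2\,\mathsf T_{u-u_i}\mathsf N^3I\,du\quad(i\ge2).
\]
Each $I_i$ has the form $I(g^i,a^i)$. Its data satisfy \eqref{eq:data} with $W^{1,q}$ in place of $W^{7,q}$ and with right side $C64^{-i}\cN$. The Sobolev embedding on unit discs gives $|\varphi(\zeta)|\le C\|\varphi\|_{W^{1,q}(\gamma)}e^{|\zeta|^2/q}$. By Lemma \ref{lem:stop}, we may therefore replace $I_i$ by a function $\rho_i$ with
\[
|\rho_i(W)|\le C64^{-i}\cN e^{4\|W\|^2/q}.
\]
Write $W=\sqrt{1-4^{-i}}\,U+2^{-i}W'$, with independent Brownian motions $U,W'$. By Mehler's formula, the $i$-th contribution to $m_\ell(f)$ is $E[\rho_i(U)f(W)]$.

\emph{Step 3: conditioning.} Put $Y'=Y+\sqrt{\al(1-4^{-i})}\,U$, so that $X^0=Y'+\sqrt{4^{-i}\al}\,W'$. The $i$-th contribution to the original term is $E[e^{H_t(Y')}F_tf(X^0)]$, where
\[
F_t=E\big[e^{H_t(Y)-H_t(Y')}\rho_i(U)\bigm|Y'|_{[0,t]}\big].
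\]
We have $|H_t(Y)-H_t(Y')|\le C\sqrt\al\|U\|$ and $\|Y\|^2\ge\frac12\|Y'\|^2-\al\|U\|^2$. Conditioning first on $(Y,U)$, we get
\[
|F_t|\le C64^{-i}\ep\,e^{-\|Y'\|^2/2R^2}E\big[e^{6\|U\|^2/q}\bigm|Y'\big].
\]
Regressing $U$ on $Y'$ gives $\|U\|^2\le8\al\|Y'\|^2+2\|W''\|^2$, with a Brownian motion $W''$ independent of $Y'$. For large $q$ we have $48\al/q\le1/(4R^2)$. Also $Ee^{12\|W''\|^2/q}\le CL^{0.001}$, by \eqref{eq:tail} and Jensen's inequality. This is the required bound. All the operations above have versions jointly measurable in $t$, so $F$ can be taken progressive.
\end{proof}

\subsection{Correcting a model by mixing}

For the rest of the paper, $\al=L^{-0.01}$ and $R=(\log L)^7$.

\begin{proposition}\label{prop:correct}
Suppose that the flux of a model is a sum of a bounded number of terms of level $\al$, each with $E[\cN\mid Y]\le L^{-0.535}e^{-\|Y\|^2/R^2}$. For large $n$, there is a mixture with zero flux in which this model has weight $1-\al$. The other components have weights $p_k$ and processes $v^{(k)}$ with $\sum_kp_k\|v^{(k)}\|_\infty\le L^{-0.53}$.
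\end{proposition}

\begin{proof}
Put $\al_k=4^{-k}\al$, $R_k=2^kR$, $p_k=2^{-k}\al$ and $\ep=L^{-0.53}$. Proposition \ref{prop:rep} splits the weighted flux of the given model into families of types $(\al_k,R_k,\frac128^{-k}\ep)$, $k\ge1$. We treat the levels in turn, and show by induction that the families assigned to level $\al_k$ add up to one of type $(\al_k,R_k,8^{-k}\ep)$.

Let $F^{(k)}$ represent that sum. Add, with weight $p_k$, the model of level $\al_k$ with $v^{(k)}=-F^{(k)}/p_k$. It satisfies $\|v^{(k)}\|_\infty/\al_k\le L^{-0.51}$. Write $v=v^{(k)}$. By \eqref{eq:fluxG} and \eqref{eq:interp}, the weighted flux of the new model cancels the sum at level $\al_k$ and leaves
\[
-E\Big[e^{H_t(Y)}F_t^{(k)}\Big((G^{v}-1)f(X^{v})+\int_0^1\cV f(X^{\theta v})\,d\theta\Big)\Big].
\]
We may regard $\theta$ as an $\cF$-measurable uniform variable. By \eqref{eq:k} and \eqref{eq:G}, this remainder consists of four terms of level $\al_k$, of size at most
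\[
C|F_t^{(k)}|\big(\sqrt{\al_k}+\sqrt L\,L^{-0.51}\big)\le CL^{-0.005}|F_t^{(k)}| .
\]
Proposition \ref{prop:rep} distributes them among the levels $\al_j$, $j>k$. In total, level $\al_j$ receives from earlier corrections a family of radius $R_j$ and amplitude at most
\[
\sum_{k<j}C\,64^{-(j-k)}L^{-0.004}\,8^{-k}\ep\le\tfrac12\,8^{-j}\ep .
\]
This closes the induction. All the series converge absolutely, so the flux of the mixture is zero.
\end{proof}

\section{Asymptotically optimal martingales}

Fix $a\in(0,4)$, $\delta\in(0,1)$ and a finite set $\mathcal T\subset(0,1)$. For each $\tau\in\mathcal T$, fix a bounded $u_\tau$ satisfying \eqref{eq:null} at time $\tau$. Constants may depend on these data. We write $\lesssim$ for inequalities that hold up to a constant times a power of $\log L$.

We construct a model in which $v$ is essentially $\sqrt{a/L}\,u_\tau$ plus reactions to recent increments at all fine scales. Put $\hat\al=(\log L)^{-10}$ and
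\[
Y=\sqrt{1-\al-\hat\al}\;Y^1+\sqrt{\hat\al}\;Y^2,
\]
with independent standard Brownian motions $Y^1,Y^2$. The reactions will be to $Y^1$. The process $Y^2$ serves to switch $v$ off on atypical paths.

\subsection{Construction of the model}

\emph{Blocks.} Let $N=\lceil L^{0.1}\rceil$ and $m_i=L^{-10}\lceil n^{1/N}\rceil^{-i}$ for $0\le i\le N$. For a time $t$, let $t_i=m_i\lfloor t/m_i\rfloor$, and call $I_i=[t_{i-1},t_i)$ the $i$-th block of $t$. Let $\tau(t)$ be the last point of $\mathcal T$ not after $t$. Call $t\ge\min\mathcal T$ \emph{active} if $t\in\mathcal I$, $t_0\ge\tau(t)$, and $t-t_i\ge m_i/L$ for all $i$. The inactive part of $[\min\mathcal T,1]$ has measure $o(1)$. Put
\[
\chi_t=1\{t\text{ is active and }\|Y^2\|\le\log L\},
\]
where the norm is the one attached to the time $t$.

For active $t$, we have $m_{i-1}/(2L)\le|I_i|\le m_{i-1}$. Let $\varpi_i$ be the piecewise linear function that equals $1$ on $[2m_i,|I_i|/4]$ and $0$ outside $[m_i,|I_i|/2]$. Define
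\[
\psi_i[p](s)=\frac12\varpi_i(t_i-s)\int_s^{t_i}p_r\,dr .
\]
This function is supported in $I_i$, on an $\ell$-interval of length at most $CL/N$. There it satisfies
\begin{equation}\label{eq:psi}
\Big|\frac{\psi_i[p]}d\Big|+\Big|\partial_\ell\frac{\psi_i[p]}d\Big|\le C\Big(|p_s|+\frac1{t_i-s}\int_s^{t_i}|p_r|\,dr\Big).
\end{equation}
By \emph{bridge $i$} we mean $Y^1$ on $I_i$ minus its linear interpolation. The bridges are independent of each other and of the values of $Y^1$ outside the interiors of the blocks.

\begin{lemma}\label{lem:react}
Let $t$ be active, and condition on $Y^2$. There are functions $\tilde q_i$ and $\phi_i\in[0,1]$ of bridge $i$, determined by $I_i$ and $\chi|_{I_i}$, such that $E\tilde q_i=0$,
\[
E\tilde q_i^2\le\frac L{4N}+C,\qquad |\tilde q_i|\lesssim\sqrt{L/N},\qquad P(\phi_i\ne1)\le L^{-10},
\]
and, for every $s$ and with only bridge $i$ integrated out,
\[
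E[\tilde q_if(Y^1)]=\frac{\psi_i[\chi](s)}d\,E[\phi_i\,\partial_z^2f(Y^1)] .
\]
\end{lemma}

\begin{proof}
Put $h=t_i-s$ and $l=|I_i|$, and regard $\psi=\psi_i[\chi]$ as a function of $h$. The reversed bridge satisfies $d\mathfrak b_h=-\mathfrak b_h\,dh/(l-h)+d\tilde W_h$. Let
\[
q^0=\int_0^l\Big(\psi'(h)+\frac{2\psi(h)}{l-h}\Big)\frac{\mathfrak b_h}{E\mathfrak b_h^2}\,d\tilde W_h .
\]
This variable lies in the second Wiener chaos; let $K$ be its kernel. It\^o's formula gives $E[q^0\mathfrak b_h^2]=2\psi(h)$, that is, $\la K1_{[0,s]},1_{[0,s]}\ra=\psi$. We have $|\psi|\le h/2$ and $|\psi'|\le C$, and $|\psi'|\le\frac12$ where $\varpi_i=1$. Hence
\[
E(q^0)^2=\int\Big(\psi'+\frac{2\psi}{l-h}\Big)^2\frac{l\,dh}{h(l-h)}\le\frac14\log\frac l{m_i}+C\le\frac L{4N}+C .
\]

In the rest of this proof, $D$ refers to the bridge. Let $\lambda=\sqrt{L/N}\,(\log L)^2$. Let $\varphi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ beyond $2$. Set
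\[
\phi_i=\varphi\Big(\frac{(q^0)^2+|Dq^0|^2}{\lambda^2}\Big),\qquad \tilde q_i=\phi_iq^0-\la D\phi_i,Dq^0\ra+\la D^2\phi_i,K\ra .
\]
Then $\tilde q_i$ is the double Gaussian divergence of $\phi_iK$, so $E[\tilde q_iF]=E[\phi_i\la K,D^2F\ra]$ for smooth $F$. This gives $E\tilde q_i=0$ and the stated identity.

The Hilbert--Schmidt norm of $K$ is at most $\lambda$, so those of $D\phi_i$ and $D^2\phi_i$ are bounded. Thus $|\tilde q_i|\le C\lambda$. By hypercontractivity, $\phi_i=1$ and $\tilde q_i=q^0$ outside an event of probability $Ce^{-(\log L)^2/C}$. The remaining claims follow.
\end{proof}

\emph{Labels.} Let $\varsigma:\R\to[0,1]$ be smooth, with bounded derivatives, and equal to $(1-\delta)e^x$ near $0$. At each $\tau\in\mathcal T$, toss a coin with success probability
\[
\varsigma_\tau=\varsigma\big(H_\tau(Y^1)-H_\tau(X^0)\big),\qquad X^0=Y+\sqrt\al\,W .
\]
The label $\bar u_\tau$ is $u_\tau(Y^1,\xi)$ on success and $\xi$ on failure. This rejection step compensates for evaluating $u_\tau$ at $Y^1$ instead of $X^0$.

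To keep $v$ independent of $W$, we let the coins be fair and independent under $E$. We include them in $\cF$, together with $Y^1,Y^2,\xi$. At time $\tau$ we multiply the density $Z$ by $\kappa_\tau$, which is $2\varsigma_\tau$ on success and $2(1-\varsigma_\tau)$ on failure. This does not change the drift of $X^v$.

\emph{The volatility.} For active $t$, put $A_0=a/L$ and $M_0=\sqrt{A_0}\,\bar u_{\tau(t)}$, and define recursively
\[
q_i=-\frac{A_{i-1}\tilde q_i}{1-\al-\hat\al},\qquad M_i=M_{i-1}+q_i,\qquad A_i=A_{i-1}+E[q_i^2\mid Y^2].
\]
Set $w_t=M_N$ and $v_t=\chi_tw_t$, with $v_t=w_t=0$ at inactive times. The process $v$ is adapted. By Lemma \ref{lem:react},
\[
\frac1{A_N}\ge\frac La-\frac{L/4+CN}{(1-\al-\hat\al)^2}\ge\frac LC .
\]
This is where $a<4$ is used. Consequently
\begin{equation}\label{eq:sizes}
A_i\le C/L,\qquad Ev_t^2\le C/L,\qquad |q_i|\lesssim L^{-0.55},\qquad |w_t|\lesssim L^{-0.45}.
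\end{equation}
An active time $r\in I_i$ has the same label and the same first $i-1$ blocks as $t$, and its later blocks lie inside $I_i$. So $w_r-M_{i-1}$ is a function of $Y^2$ and bridge $i$. It satisfies $|w_r-M_{i-1}|\lesssim L^{-0.45}$ and $E[(w_r-M_{i-1})^2\mid Y^2]\le C/L$.

\subsection{Estimate of the flux}

\begin{proposition}\label{prop:mainflux}
This model satisfies the hypothesis of Proposition \ref{prop:correct}.
\end{proposition}

\begin{proof}
Fix an active $t$ and write $\tau=\tau(t)$. Call a term \emph{small} if $\cN\lesssim L^{-0.54}\chi_te^{\|Y\|^2/R^2}$. Regressing $Y^2$ on $Y$ and using \eqref{eq:tail} gives
\[
E[\chi_t\mid Y]\le P\big(\|W''\|\ge\sqrt{\hat\al}\,\|Y\|-\log L\bigm|Y\big)\le Ce^{-2\|Y\|^2/R^2},
\]
with $W''$ an independent Brownian motion. So it suffices to write the flux as a sum of a bounded number of small terms.

\emph{Step 1: expansion in $v$.} The flux is \eqref{eq:fluxG} with the extra factor $\kappa=\prod_{\tau'\le t}\kappa_{\tau'}$, and $[\kappa]\le C$. Replace $G^v$ by $G^0$ using \eqref{eq:G}. Then apply Taylor's formula of order two in $\theta$, using \eqref{eq:interp} twice with $G=\kappa G^0$.

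Put $\varrho=\|v\|_\infty/\al\lesssim L^{-0.44}$. By \eqref{eq:k}, the replacement, the first-order term containing $DG$, and the second-order remainder have sizes at most $C|v_t|(\varrho+\sqrt L\varrho^2)\lesssim L^{-0.83}\chi_t$. What remains is
\[
E\big[\kappa e^{H_t(X^0)}v_t\,(f+\cV f)(X^0)\big].
\]

\emph{Step 2: reduction to blocks.} In $\cV$, the coefficient of $\partial_y^2$ is constant in $\ell$ and is $O(\|v\|_\infty)$. That of $\partial_y\partial_z$ is $O(\|v\|_\infty e^{-|\ell|/2})$. That of $\partial_z^2$ is
\[
\frac1{2d}\Big(\Big(1-\frac st\Big)^2\int_0^sv+\Big(\frac st\Big)^2\int_s^tv\Big).
\]
For $\ell\le0$ this is $O(\|v\|_\infty e^\ell)$, since $v=0$ before $\min\mathcal T$. Where $\varpi_i(t_i-s)=1$, it equals $\psi_i[v]/d$ up to $C\|v\|_\infty(e^{-\ell}+m_i/(t-s))$. The rest of $[0,L']$ has length $O(N\log L)$, because $t$ is active. The same estimates hold for the $\ell$-derivatives. Hence we may replace $\cV$ by $\sum_id^{-1}\psi_i[v]\,\partial_z^2$, at the cost of terms of size $\lesssim|v_t|\varrho\sqrt N$, which are small.

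\emph{Step 3: simplifying the weight.} Earlier labels no longer appear, so averaging over their coins replaces $\kappa$ by $\kappa_\tau$. Let $\tilde\kappa$ be defined like $\kappa_\tau$, with $(1-\delta)e^x$ in place of $\varsigma(x)$, and put $\rho=\tilde\kappa\,e^{H_{t_0}(X^0)}$. We claim that on $\{\chi_t=1\}$,
\begin{equation}\label{eq:weight}
\big[e^{-H_t(Y)}\big(\kappa_\tau e^{H_t(X^0)}-\rho\big)\big]\le CL^{-9}e^{\|Y\|^2/R^2}.
\end{equation}
Indeed, $|H_t-H_{t_0}|\le CL^{-10}(1+\sup|X^0|)$, and the Malliavin derivatives of this difference are $O(L^{-10})$. Also
\[
|H_\tau(Y^1)-H_\tau(X^0)|\le C\big(\hat\al\|Y\|+\sqrt{\hat\al}\log L+\sqrt\al\sup|W|\big).
\]
So $\tilde\kappa$ and $\kappa_\tau$ agree unless $\sup|W|\ge1/(C\sqrt\al)$ or $\|Y\|\ge1/(C\hat\al)$. The first event has probability at most $Ce^{-1/(C\al)}$. On the second, $e^{C\hat\al\|Y\|}\le L^{-9}e^{\|Y\|^2/R^2}$, since $\hat\al R=(\log L)^{-3}$. This proves \eqref{eq:weight}. Up to small terms, the flux is now
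\begin{equation}\label{eq:reduced}
E\Big[\rho\chi_tw_t\Big(f+\sum_i\frac{\psi_i[\chi w]}d\,\partial_z^2f\Big)(X^0)\Big].
\end{equation}

\emph{Step 4: cancellation.} Let $\varphi(u)=u$ or $\varphi(u)=u^2-1$. Averaging $\tilde\kappa\,e^{H_\tau(X^0)}\varphi(\bar u_\tau)$ over the coin and $\xi$ gives $(1-\delta)e^{H_\tau(Y^1)}E_\xi\,\varphi(u_\tau(Y^1,\xi))$. By \eqref{eq:null}, this has mean zero given $Y^1_\tau$. For $\varphi(u)=u$, it also has mean zero given $(Y_s^1,Y_\tau^1)$, for any $s\le\tau$. So the label contributes nothing to the first summand of \eqref{eq:reduced}. Since $\rho$ does not depend on the bridges, Lemma \ref{lem:react} gives
\[
E[\rho\chi_tw_tf(X^0)]=-\sum_iE\Big[\rho\chi_tA_{i-1}\phi_i\frac{\psi_i[\chi]}d\,\partial_z^2f(X^0)\Big].
\]

In the $i$-th remaining summand we have $s\in I_i$, and we must average $w_tw_r$ for active $r\in I_i$. Integrating out the later bridges replaces $w_t$ by $M_{i-1}+q_i$. Next integrate out the earlier bridges, the coin, $\xi$, and the path of $Y^1$ before $\tau$ given $Y^1_\tau$. Against the weight $\rho$, this replaces $M_{i-1}$ by $0$ and $M_{i-1}^2$ by $A_{i-1}$. So $w_tw_r$ may be replaced by $A_{i-1}+q_i(w_r-M_{i-1})$. Therefore \eqref{eq:reduced} equals $E[\rho\chi_t\sum_i\Psi_i\,\partial_z^2f(X^0)]$, where
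\[
\Psi_i=\frac1d\Big(A_{i-1}(1-\phi_i)\,\psi_i[\chi]+q_i\,\psi_i[\chi(w-M_{i-1})]\Big).
\]

\emph{Step 5: the size of the remainder.} Let $\nu_i=\int(|\Psi_i|+|\partial_\ell\Psi_i|)^2d\ell$. This is a function of $Y^2$ and bridge $i$. By \eqref{eq:psi}, \eqref{eq:sizes} and the bounds following \eqref{eq:sizes},
\[
|\Psi_i|+|\partial_\ell\Psi_i|\lesssim L^{-1},\qquad \nu_i\lesssim L^{-1.1},\qquad \bar\nu:=\sum_iE[\nu_i\mid Y^2]\lesssim L^{-1.1}.
\]
Given $Y^2$, the event $\Omega_i=\{\sum_{j\ne i}\nu_j\le2\bar\nu\}$ has probability at least $\frac12$. It is conditionally independent of $\rho\chi_t\Psi_i\partial_z^2f(X^0)$. We may therefore multiply $\Psi_i$ by $1_{\Omega_i}/P(\Omega_i\mid Y^2)$ without changing the flux.

If any $\Omega_i$ occurs, then $\sum_j\nu_j\lesssim L^{-1.1}$. The $\Psi_i$ have disjoint supports, and \eqref{eq:weight} gives $[e^{-H_t(Y)}\rho]\le Ce^{\|Y\|^2/R^2}$ on $\{\chi_t=1\}$. So the modified sum is a single term of size $\lesssim\al^{-1}L^{-0.55}\chi_te^{\|Y\|^2/R^2}$, which is small.
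\end{proof}

\subsection{Proof of the lower bounds}

Propositions \ref{prop:correct} and \ref{prop:mainflux} and Lemma \ref{lem:flux} give an element $\pi_n\in\Pi_n^{(2)}$. By \eqref{eq:price}, the correcting components change the price by $O(L^{-0.53})$. Rounding the dates changes it by $O(n^{-1/2})$. Hence
\[
\int c\,d\pi_n-\EE c=\frac{1-\al}2\int_0^1E\big[\kappa Z_t\Gamma_t(X^v)v_t\big]dt+o(L^{-1/2}).
\]
As $n\to\infty$, the variable $\kappa Z_t\Gamma_t(X^v)$ converges in $L^2$, boundedly in $t$, to
\[
\Theta_t=\kappa^0e^{\hat b(t,Y^1_t)+H_t(Y^1)}\Gamma_t(Y^1),
\]
where $\kappa^0$ is $\kappa$ with every $\varsigma_\tau$ replaced by $1-\delta$. Recall that $Ev_t^2\le C/L$. For almost every $t$ we have $\Theta_t-\Theta_{t_0}\to0$ in $L^2$, and $\chi_t\sum_iq_i$ is orthogonal to $\Theta_{t_0}$. Finally, $\chi_t\to1$ in measure on $[\min\mathcal T,1]$. So only the labels contribute, and
\[
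\lim_{n\to\infty}\sqrt L\Big(\int c\,d\pi_n-\EE c\Big)=\frac{\sqrt a}2(1-\delta)\int_{\min\mathcal T}^1\EE[\Gamma_tu_{\tau(t)}]\,dt .
\]

Take $\mathcal T=\{\theta+j/M:0\le j<M\}$. By averaging over $\theta\in(0,1/M)$, we can choose $\theta$ so that $M^{-1}\sum_{\tau\in\mathcal T}\Lambda_\tau\ge\Lambda(c)$. Choose each $u_\tau$ nearly optimal in Lemma \ref{lem:dual}(b). We have $\|u_\tau\|_2=1$, and $t\mapsto\Gamma_t$ is piecewise continuous in $L^2(\PP)$. Letting $M\to\infty$, $a\uparrow4$ and $\delta\downarrow0$ gives
\[
\liminf\sqrt L\,(P_u^n(c)-\EE c)\ge\Lambda(c).
\]

For the last assertion of Theorem \ref{thm:main}, take $u_\tau=\xi$ for all $\tau$, so that every label equals $\xi$. In any model, the sum of squared increments is $1+\int_0^1v_t\,dt+O(n^{-1/2})$ in $L^2$. Repeat the computation above with $\xi$ in place of $\Gamma_t$. It shows that in the main component, $\sqrt L\,\xi\int_0^1v_t\,dt$ has mean tending to $\sqrt a\,(1-\min\mathcal T)$. Cauchy--Schwarz gives the lower bound, and the proof of Theorem \ref{thm:main} is complete. \qed

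\section{Applications to price bounds}

\subsection{Example: Fourth moment of the sum}

Pass and Hiew \cite{PH} study the third moment of a sum of three prices, which is determined by the two-period marginals. The fourth moment is the first that is not. Consider the Bachelier model $S=X=B$ and
\[
c=(X_{T_1}+X_{T_2}+X_{T_3})^4 .
\]
Up to two-period payoffs and trading gains, $c$ equals $12X_{T_1}X_{T_2}X_{T_3}^2$. For this cost $\Gamma_t\in\cA_t$ when $t<T_2$, and $\Gamma_t=24X_{T_1}X_{T_2}$ when $T_2<t<T_3$. In the latter range put
\[
d_i=\frac{T_i(t-T_i)}t,\qquad \ell_i=\log\frac{T_i}{t-T_i},\qquad \Delta=\ell_2-\ell_1 .
\]
Modulo $\cA_t$, we have $X_{T_1}X_{T_2}=\sqrt{d_1d_2}\,F$, where $F=z_{\ell_1}z_{\ell_2}-e^{-\Delta/2}$ has variance $1+e^{-\Delta}$.

By the chaos decomposition, the projection of $F$ onto $\cA_t$ lies in the closed span of the variables $z_\ell^2-1$. These have covariance $2e^{-|\ell-\ell'|}$. The squared norm of the projection is therefore the reproducing kernel norm
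\[
\frac14\int_\R(g'^2+g^2)\,d\ell=(2+\Delta)e^{-\Delta},\qquad g(\ell)=\EE[Fz_\ell^2]=2e^{-(|\ell-\ell_1|+|\ell-\ell_2|)/2}.
\]
The residual is independent of $X_t$. Hence Theorem \ref{thm:main} holds with
\[
\Lambda(c)=24\int_{T_2}^{T_3}\sqrt{d_1d_2\big(1-(1+\Delta)e^{-\Delta}\big)}\;dt .
\]

\subsection{Three-period marginals}

The logarithmic rate is specific to two periods.

\begin{proposition}\label{prop:three}
Assume A1--A2. For every cost $c$, we have $\int c\,d\pi=\EE c+O(n^{-1/4})$, uniformly in $\pi\in\Pi_n^{(3)}$.
\end{proposition}

\begin{proof}
We use the notation of Section 3. The proof of \eqref{eq:orth} now allows $\phi$ to depend on both $X_{j-1}$ and $X_j$. Take $\phi=(n(X_j-X_{j-1})^2-1)\varphi(x)$, where $\cD\varphi=1$. This gives $E[V_jV_k]=O(n^{-1/2})$ for $j<k$. Let $M$ be a power of two comparable to $\sqrt n$. Then $\|\Av_MV\|$ and $\|(I-\Av_M)\Gamma\|$ are both $O(n^{-1/4})$, and \eqref{eq:lind} gives the result.
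\end{proof}

\end{document}
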